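# ON THE NUMBER OF VARIABLES OF A CONE FUNCTION

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Our starting point is the following result of Eisenberg [5, Theorem 4]. It accompanies his extension of the theorem of Fan, Glicksberg and Hoffman [6] to functions that are convex with respect to a cone.

**THEOREM 1:** Let $C$ be a convex cone in $R^m$ with nonempty interior, let $K\subset R^n$ be convex, and let $F:K\to R^m$ be a $C$-function. Then
$$H=C-F(K)$$
is convex. If $H$ is closed and $F(x)\in C$ has no solution, then some $y$ in the polar of $C$ satisfies $y\cdot F(x)>0$ throughout $K$.

The set $H$ records the right-hand sides for which the system is solvable. The number $n$ plays no part in the conclusion, and one may hope to improve the theorem by saying which sets $H$ come from few variables. There is a simple necessary condition: the efficient (Pareto) faces of $H$ have dimension at most $n$. We show that this condition is very far from sufficient.

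Let $C$ be closed and pointed, and consider the sets $H=C-Q$ with $Q$ a polytope. Let $N(C,d)$ be the least number of variables that suffices for all such sets whose efficient faces have dimension at most $d$. Trivially $N(C,d)\le m-1$. We prove the following for $m\ge2$.

* For the circular (second-order) cone, $N(C,d)=m-1$ for every $d\ge1$. Thus the trivial bound is attained by a one-dimensional efficient set.
* For the orthant, that is, for $m$ ordinary convex functions, $N(C,1)=\lceil m/2\rceil$.
* For every pointed finite cone with nonempty interior and $1\le d<m$, we have $N(C,d)\ge\lceil dm/(d+1)\rceil$. This is within a factor $1+1/d$ of the upper bound, and is exact when $m\le 2d+1$.

The lower bounds apply to all $C$-functions, continuous or not. Branching is essential to the one-dimensional examples: if the efficient set is an arc, one variable suffices.

The closest earlier work known to us is Tancer's [11]. He constructed simplicial complexes that are 2-collapsible, as intersection patterns of planar convex sets are, but whose realization by convex sets needs arbitrarily high dimension. The theory of lifts [7] also asks for economical descriptions of convex sets, but measures the size of a cone. Here the cone is fixed and the function is arbitrary. For the present question we know of no earlier lower bound beyond the dimension condition and the Helly-type bound on the number of multipliers [4]. Neither gives more than $d$.

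## II. BASIC DEFINITIONS

From now on $C\ne\{0\}$ is a closed convex cone in $R^m$ which is *pointed*, meaning that it contains no line. It is *finite* if it is generated by finitely many vectors. We write $u\preceq v$ for $u-v\in C$. For the nonpositive orthant this is the coordinatewise order $\le$. The polar of $C$ is
$$C^*=\{y: y\cdot c\le0\text{ for all }c\in C\}.$$
Its interior $\Omega$ is nonempty, and consists of those $y$ with $y\cdot u>0$ for all nonzero $u\succeq0$.

A map $F$ on a convex set $K$ is a *$C$-function* if
$$F(\lambda x+(1-\lambda)z)\preceq\lambda F(x)+(1-\lambda)F(z)\qquad(x,z\in K,\ 0\le\lambda\le1).$$
Equivalently, $y\cdot F$ is convex for each $y\in C^*$.

Let $Q$ be a nonempty polytope. A point of $Q$ is *efficient* if it is minimal in $Q$ for $\preceq$. The set $E(Q)$ of efficient points depends only on $C-Q$. By compactness, every point of $Q$ is $\succeq$ an efficient point.

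**DEFINITION:** A $C$-function $F$ on $K$ *represents* $Q$ if $C-F(K)=C-Q$. Equivalently, every value of $F$ is $\succeq$ some point of $Q$, and every point of $Q$ is $\succeq$ some value of $F$. Let $\nu(Q)$ be the least $n$ for which $Q$ is represented on a convex subset of $R^n$, and put
$$N(C,d)=\max\{\nu(Q):\dim E(Q)\le d\}.$$

We use two standard consequences of separation.

**THEOREM 2:** (a) If $f,g$ are real convex functions on a convex set $K\subset R^n$ and $f+g\ge0$, there is an affine $\ell$ with $-g\le\ell\le f$ on $K$.

(b) A point $q$ of a polytope $Q$ is efficient if and only if it minimizes some $y\in\Omega$ on $Q$.

Part (a) is contained in Fenchel's duality theorem [10, Theorem 31.1]. Part (b) goes back to [1]. It follows by strictly separating the closed cone generated by $Q-q$ from a compact base of $C$.

In particular $E(Q)$ is a union of faces of $Q$. We also have
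$$\dim E(Q)\le\nu(Q)\le m-1.\tag{1}$$
For the first inequality, let $F$ represent $Q$ and let $y\in\Omega$. On the convex set where $y\cdot F$ is least, $F$ is affine, since its convexity defect lies in $C$ and is orthogonal to $y$. The image of that set contains the face of $Q$ on which $y$ is least.

For the second, choose a nonzero $w\succeq0$, let $K$ be the orthogonal projection of $Q$ on $w^\perp$, and take
$$F(x)=x+\min\{t:x+tw\in Q\}\,w.$$

## III. ONE-DIMENSIONAL EFFICIENT SETS

**THEOREM 3:** Suppose $\dim E(Q)=1$. Then $E(Q)$ is a tree. If it has $l$ leaves, then
$$\nu(Q)\le\lceil l/2\rceil.$$
If $C$ is defined by $k$ linear inequalities, then $l\le k$.

The proof spends one variable on each pair of leaves, as in the isometric embedding of trees in $\ell_1^n$ [8]. We first need a lemma, proved by the method of parametric linear programming.

**LEMMA 1:** Suppose $\dim E(Q)=1$. Let $a\in\Omega$, and let $v$ be an efficient vertex that does not minimize $a$ on $Q$. Then $a$ strictly decreases along exactly one efficient edge leaving $v$.

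**PROOF:** Let $s_1,\dots,s_h$ be the directions of those edges of $Q$ leaving $v$ for which $a\cdot s_i<0$. There is at least one. Let $Y$ be the nonempty convex set of all $y\in\Omega$ minimized at $v$. For $y\in Y$ put
$$t(y)=\min_i\frac{y\cdot s_i}{-a\cdot s_i}\ge0.$$
The vector $y+t(y)a$ lies in $\Omega$ and is nonnegative on every edge direction at $v$, so it lies in $Y$. The face on which it is least is efficient, and contains each edge whose index attains the minimum. Hence that index is unique, and its edge is efficient.

Being unique, the index is locally constant on $Y$, and therefore constant. Finally, if the edge in direction $s_i$ is efficient, choose $y\in\Omega$ minimized at its midpoint. Then $y\in Y$ and $y\cdot s_i=0$, so $i$ is that index.

**PROOF OF THEOREM 3:** Choose $a\in\Omega$ with distinct values at the vertices of $Q$. By Lemma 1, every efficient vertex except the lowest has exactly one descending efficient edge. Thus $E(Q)$ is a tree.

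Let $s,s'$ be the directions of two efficient edges leaving the same vertex. If the segment $[s,s']$ missed $-C$, strict separation would give a member of $C^*$ negative on both $s$ and $s'$. A small perturbation would put it in $\Omega$, contrary to Lemma 1. Neither $s$ nor $s'$ is $\succeq0$, because the edges are efficient. Hence
$$cs+c's'\succeq0\quad\text{for some }c,c'>0.$$
Choosing the speeds on successive edges accordingly, we obtain:

(2) Every simple path in $E(Q)$ has a piecewise linear parametrization whose successive velocities increase for $\preceq$.

Such a parametrization is a $C$-function of one variable. Suppose $z,p,r$ lie in this order on the path, say $z=\gamma(0)$, $p=\gamma(\sigma)$ and $r=\gamma(\sigma+\tau)$. Integrating $\gamma'(\sigma+t)\succeq\gamma'(t)$ over $[0,\tau]$ gives
$$z+(r-p)\succeq\gamma(\tau).\tag{3}$$

We claim that for each subtree $T$ with $l\ge2$ leaves there is a $C$-function $F$ on a box $K\subset R^{\lceil l/2\rceil}$ such that
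$$T\subset F(K)\subset T-C.\tag{4}$$
For $T=E(Q)$, this $F$ represents $Q$.

For $l=2$ the claim is (2). For $l\ge3$, call the path from a leaf to the nearest branch vertex, without that vertex, a *leg*. Distinct legs are disjoint, and removing one lowers the number of leaves by one.

Let $l\ge4$. Remove a leg $A$, attached at $p$. From the remaining tree remove a leg $B$ that does not contain $p$, attached at $q$. What is left is a tree $T'$ with $l-2$ leaves containing $p$ and $q$. By induction some $F'$ satisfies (4) for $T'$.

Parametrize the path from the leaf of $B$ to the leaf of $A$ as in (2), with $\gamma(t_q)=q$, $\gamma(t_p)=p$ and $t_q\le t_p$. On the interval where it is defined, put
$$G(t)=\begin{cases}\gamma(t_q+t)-q,&t\le0,\\ \gamma(t_p+t)-p,&t\ge0.\end{cases}$$
The velocities of $G$ still increase, so $F(x,t)=F'(x)+G(t)$ is a $C$-function. Its values include $T'$, $A$ and $B$.

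For the second inclusion in (4), choose $z\in T'$ with $F'(x)\succeq z$. If $t>0$, then $G(t)=r-p$ with $r\in A$, and the path from $z$ to $r$ passes through $p$. By (3), $F(x,t)$ is $\succeq$ a point of $T$. The case $t<0$ is symmetric, and $t=0$ is clear. For $l=3$ we remove only $A$ and use only $t\ge0$. This proves the claim.

Finally, let $C=\{u:a_i\cdot u\le0,\ i=1,\dots,k\}$. If $v$ is a leaf with outgoing direction $s$, then $s\notin C$, so $a_i\cdot s>0$ for some $i$. By (2), $a_i$ strictly increases along every path starting at $v$. Thus $v$ is the only minimizer of $a_i$ on $E(Q)$, and there are at most $k$ leaves. Q.E.D.

## IV. FINITE CONES

**THEOREM 4:** Suppose $C$ has a chain of exposed faces
$$\{0\}=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_k,$$
and let $1\le d<k$. Then there is a polytope $Q$ with
$$\dim E(Q)\le d,\qquad \nu(Q)=\Big\lceil\frac{dk}{d+1}\Big\rceil.$$

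A pointed finite cone with nonempty interior has such a chain with $k=m$. Theorems 3 and 4, together with (1), therefore give the second and third statements of the Introduction.

The example comes from one matrix. Put
$$\theta=2k^k,\qquad \Theta=\theta^{d+1},\qquad \beta=(\theta+\theta^2+\dots+\theta^d)^{-1},$$
so that $\Theta^{-1}\le\beta\le\theta^{-d}$. Let $S$ be the $k\times k$ matrix with
$$S_{ii}=-1,\qquad S_{ij}=\beta\quad(j<i),\qquad S_{ij}=\Theta\beta\quad(j>i).\tag{5}$$
Extend its entries to all integers $i,j$ by $S_{i,j+k}=\Theta S_{ij}$ and $S_{i+k,j}=\Theta^{-1}S_{ij}$. Then (5) holds whenever $|i-j|<k$.

The matrix of order $d+1$ with the pattern (5) has right null vector $(1,\theta^{-1},\dots,\theta^{-d})$ and left null vector $(1,\theta,\dots,\theta^d)$. Indeed, after division by a power of $\theta$, each of the required equations reads $\beta(\theta+\dots+\theta^d)=1$. We draw one consequence from each null vector.

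First, for $I=\{j_0<\dots<j_d\}\subset\{1,\dots,k\}$, let $\lambda^I$ have entry $\theta^{-r}$ in position $j_r$ and zero elsewhere. Then
$$S\lambda^I\ge0,\tag{6}$$
because the rows in $I$ give zero and the other rows give positive numbers.

Second, put $Z_{ij}=\sum_{r=0}^d\theta^{-r}S_{i-r,j}$. Then
$$Z_{ij}=0\quad(i-d\le j\le i),\qquad 0\le Z_{ij}\le2\beta\quad(i-k<j<i-d).\tag{7}$$
In the second range, all the entries $S_{i-r,j}$ equal $\beta$. Since $Z_{i,j+k}=\Theta Z_{ij}$, every $Z_{ij}$ is nonnegative.

Two lemmas give the lower bound. The first uses the familiar exchange argument for bases of largest determinant (see, for example, [2]).

**LEMMA 2:** If a $k\times k$ matrix $A$ satisfies $S_{ij}-Z_{ij}\le A_{ij}\le S_{ij}$ for all $i,j$, its rank is at least $dk/(d+1)$.

**PROOF:** Let $v_1,\dots,v_k$ be the columns of $A$, and extend the sequence in both directions by $v_{j+k}=\Theta v_j$. Fix $i\in\{1,\dots,k\}$. By (5) and (7), the $i$th coordinate of $v_i$ is $-1$, and that of $v_j$ has absolute value at most $\beta$ for $i-k<j<i$. Since $\Theta^{-1}\le\beta$, the latter bound holds for all $j<i$.

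Let $\rho\ge1$ be the rank, and fix a determinant function on the column space. Put
$$\Delta_i=\max\{|\det(v_{j_1},\dots,v_{j_\rho})|:j_1,\dots,j_\rho\le i\}.$$
The maximum is positive and is attained with all indices in $(i-k,i]$. Also $\Delta_k=\Theta^\rho\Delta_0$.

Expand $v_i=\sum_t c_tv_{j_t}$ in a basis attaining $\Delta_{i-1}$. The $i$th coordinate gives $1\le\beta\sum_t|c_t|$, so some $|c_t|\ge\theta^d/k$. Replacing $v_{j_t}$ by $v_i$ shows that
$$\Delta_i\ge(\theta^d/k)\Delta_{i-1}.$$
Multiplying over $i=1,\dots,k$ gives $\theta^{(d+1)\rho}\ge\theta^{dk}/k^k$. The exponents are integers and $\theta>k^k$, so $(d+1)\rho\ge dk$.

**LEMMA 3:** There is an $\eta>0$, depending only on $k$ and $d$, with the following property. Let $g_1,\dots,g_k$ be convex on a convex set $K\subset R^n$, and suppose that:

(i) there are $x_0,\dots,x_k\in K$ with $g_i(x_0)\le\eta$ and $g_i(x_j)\le S_{ij}+\eta$ for $1\le i,j\le k$;

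(ii) for every $x\in K$ there is $u\in[0,1]^k$ with $g_i(x)\ge(Su)_i-\eta$ for all $i$.

Then $n\ge dk/(d+1)$.

**PROOF:** All constants below depend only on $k$ and $d$. Put $g_i=\Theta g_{i+k}$ for $1-d\le i\le0$, and
$$h_i=\sum_{r=1}^d\theta^{-r}g_{i-r}\qquad(1\le i\le k).$$
By (ii) and $Z_{ij}\ge0$, we have $g_i+h_i\ge-c\eta$ on $K$ for some constant $c$. Theorem 2(a) gives affine functions $\ell_i$ with
$$-h_i-c\eta\le\ell_i\le g_i.$$
By (i), $\ell_i(x_0)=O(\eta)$ and
$$S_{ij}-Z_{ij}-O(\eta)\le\ell_i(x_j)\le S_{ij}+\eta.$$
The matrix $(\ell_i(x_j)-\ell_i(x_0))$ has rank at most $n$, and lies within $O(\eta)$ of the compact set of matrices in Lemma 2. That set has positive distance from the closed set of matrices of rank less than $dk/(d+1)$. Any sufficiently small $\eta$ will therefore do.

**PROOF OF THEOREM 4:** Choose $p_i\in-(C_i\setminus C_{i-1})$, and choose $y_i\in C^*$ exposing $C_{i-1}$ with $y_i\cdot p_i=1$. Then $y_i\cdot p_j=0$ for $j<i$. Replacing $p_j$ by $t^jp_j$ and $y_i$ by $t^{-i}y_i$, with $t>0$ small, brings the matrix $(y_i\cdot p_j)$ as close to the identity as we wish.

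Put $Jw=\sum_jw_jp_j$, so that $w\ge0$ implies $Jw\succeq0$, and let
$$Q=\{JSu:u\in[0,1]^k\}.$$

If $u$ has $d+1$ positive coordinates, indexed by $I$, subtract a multiple of $\lambda^I$ until one of them vanishes. By (6), this can only lower $JSu$. Repeating, we see that every efficient point is $JSu$ for some $u$ with at most $d$ nonzero coordinates. Hence $\dim E(Q)\le d$.

For small enough $t$, and any $F$ representing $Q$, the functions $g_i=y_i\cdot F$ satisfy the hypotheses of Lemma 3. Hence $\nu(Q)\ge dk/(d+1)$.

For the opposite inequality, choose $\lfloor k/(d+1)\rfloor$ disjoint sets $I$ of size $d+1$, and put $\tau_I(u)=\min_{j\in I}u_j/\lambda^I_j$. Each $\tau_I$ is concave, so by (6)
$$F(u)=JS\Big(u-\sum_I\tau_I(u)\lambda^I\Big)$$
is a $C$-function on $[0,1]^k$. It satisfies $F(u)\in Q$ and $F(u)\preceq JSu$, so it represents $Q$. It depends only on the class of $u$ modulo the chosen vectors $\lambda^I$. It thus defines a representation in $k-\lfloor k/(d+1)\rfloor=\lceil dk/(d+1)\rceil$ variables. Q.E.D.

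**NOTE:** For the orthant, counting multipliers cannot detect this lower bound. Suppose $\dim E(Q)\le d$, and let $y\cdot u\ge h$ define a facet of $Q-C$, where $y\ge0$ has support $I$. Each point of the facet is $\ge$ an efficient point, and must agree with it on $I$. The projection of the facet on these coordinates has dimension $|I|-1$, so $|I|\le d+1$. Thus, in the example with $d=1$ and $k=m$, every unsolvable system $F(x)\le b$ is refuted by two of its inequalities, although $F$ needs $\lceil m/2\rceil$ variables.

## V. THE CIRCULAR CONE

In this section $D=m-1$ and
$$C=\{(t,z)\in R\times R^D:t\le-\|z\|\}.$$

**THEOREM 5:** For each $m\ge2$ there is a polytope $Q$ whose efficient set lies in finitely many segments issuing from one point, and for which $\nu(Q)=m-1$.

For $m=2$, any segment with incomparable endpoints will do, by (1). So let $D\ge2$.

For $a\in R^D$ put $\varphi_a(t,z)=t+a\cdot z$. Then $u\succeq0$ if and only if $\varphi_a(u)\ge0$ whenever $\|a\|\le1$. Let $b_0=0$, and let $b_1,b_2$ be orthogonal vectors of length $1/4$. Given $r>0$ and a unit vector $p$, let $\Gamma_p$ be the set of unit vectors at angle at most $r/2$ from $p$.

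We need two lemmas. The first is proved by the counting argument used for $\varepsilon$-nets [9]. It relies on quantifier elimination over the reals, and on the fact that $s$ polynomials of bounded degree in a fixed number $v$ of variables have $O(s^v)$ sign patterns. Both are in [3].

**LEMMA 4:** There are $r\in(0,1)$ and a finite set $\Pi$ of unit vectors, pairwise at angle at least $2r$, with the following property. If $\sigma_0,\sigma_1,\sigma_2:R^D\to R^{D-1}$ are affine and $\sigma_j(b_j)=0$, then
$$0\in\operatorname{conv}\{\sigma_0(a),\sigma_1(a),\sigma_2(a)\}$$
for some $p\in\Pi$ and $a\in\Gamma_p$.

**PROOF:** For fixed $r$ and $\Pi$, the triples satisfying the conclusion form a closed set. The $(D-1)\times D$ matrices of rank less than $D-1$ have codimension two, so a generic segment avoids them. It is therefore enough to treat triples for which the linear part of $(1-\tau)\sigma_0+\tau\sigma_j$ has rank $D-1$ for all $\tau\in[0,1]$ and $j=1,2$.

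The zero set of $\sigma_0$ is then a line $\Lambda_0$ through the origin, spanned by a unit vector $u$. For some $j\in\{1,2\}$, the distance from $b_j$ to $\Lambda_0$ is at least $1/(4\sqrt2)>1/6$. Fix this $j$, and put
$$W=\{a:\|a\|=1,\ 0\in[\sigma_0(a),\sigma_j(a)]\}.$$

We claim that $W$ contains a path whose endpoints are at distance $1/6$. The zero set $\Lambda_\tau$ of $(1-\tau)\sigma_0+\tau\sigma_j$ is a line varying continuously with $\tau$. While it meets the open unit ball, it crosses the sphere at two continuously varying points $a_\pm(\tau)\in W$, with $a_\pm(0)=\pm u$.

As long as both points are within $1/6$ of their starting positions, their midpoint is within $1/6$ of the origin, so the line continues to meet the open ball. Moreover the whole chord stays within $1/6$ of $\Lambda_0$. This cannot last until $\tau=1$, when the chord contains $b_j$. The claim follows.

Now let $r$ be small, and let $\mathcal N$ be a maximal set of unit vectors pairwise at angle at least $r/2$. The sets $\Gamma_p$, $p\in\mathcal N$, cover the sphere, and $|\mathcal N|=O(r^{1-D})$. Each point of $\mathcal N$ has at most $M$ others at angle less than $2r$, where $M$ depends only on $D$.

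Mark the points of $\mathcal N$ independently with probability $1/2$. Let $\Pi$ consist of the marked points with no other marked point at angle less than $2r$. Each event $p\in\Pi$ has probability at least $c=2^{-M-1}$. For points pairwise at angle at least $4r$, these events are independent.

Put $\mathcal N(W)=\{p\in\mathcal N:\Gamma_p\cap W\ne\emptyset\}$. The path in $W$ has points at angles $0,5r,10r,\dots$, up to $1/6$, from its start. Hence $\mathcal N(W)$ contains at least $1/(30r)$ points pairwise at angle at least $4r$. The probability that $\Pi$ misses $\mathcal N(W)$ is at most
$$(1-c)^{1/(30r)}.\tag{8}$$

By quantifier elimination, the condition $\Gamma_p\cap W\ne\emptyset$ is a fixed Boolean combination of polynomial inequalities in $p$, $\cos(r/2)$ and the coefficients of $\sigma_0,\sigma_j$. By the bound on sign patterns, the number of possible sets $\mathcal N(W)$ is at most a polynomial in $1/r$. Comparing with (8), we see that for small $r$ some choice of $\Pi$ meets all of them.

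Fix such $r$ and $\Pi$, and define
$$s_p=(\cos r,-p),\qquad Q=\operatorname{conv}\big(\{0\}\cup\{s_p:p\in\Pi\}\big).$$

**LEMMA 5:** Let $n=\nu(Q)$ and $\eta>0$. There are vectors $v_p\in R^n$, $p\in\Pi$, and linear maps $L_0,L_1,L_2:R^n\to R^m$ such that $\varphi_{b_j}\circ L_j=0$ and
$$\varphi_a(L_jv_p)\le\varphi_a(s_p)+4\eta\qquad(\|a\|\le1,\ p\in\Pi,\ j=0,1,2).\tag{9}$$

**PROOF:** Let $F$ represent $Q$ on $K\subset R^n$. By minimality of $n$, $K$ has nonempty interior. There $F$ is continuous, since $\varphi_a\circ F$ is convex whenever $\|a\|\le1$. As $\cos r>1/4$, each $\varphi_{b_j}$ is nonnegative on $Q$, and hence on $F(K)$.

Put $e=(1,0)$, so that $\varphi_a(e)=1$ for all $a$. Choose $o,x_p\in K$ with $F(o)\preceq0$ and $F(x_p)\preceq s_p$. Move these points slightly towards an interior point of $K$. They become interior points, and satisfy
$$F(o)\preceq\tfrac12\eta e,\qquad F(x_p)\preceq s_p+\tfrac12\eta e.$$

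Let $K'$ be a polytope in the interior of $K$ that has these points in its own interior. Convolve $F$ with a smooth probability density of small support. Then add a small positive multiple of $\psi e$, where $\psi\ge0$ is smooth and convex inside $K'$ and tends to infinity at its boundary. We obtain a smooth $C$-function $F'$ on the interior of $K'$ with
$$F'(o)\preceq\eta e,\qquad F'(x_p)\preceq s_p+\eta e.$$
Each $\varphi_{b_j}\circ F'$ is nonnegative and attains its minimum.

Let $T_j$ be the affine map tangent to $F'$ at a point where that minimum is attained, and let $L_j$ be its linear part. Then $T_j\preceq F'$, and $\varphi_{b_j}\circ T_j$ is a nonnegative constant.

The vector $w=(t,z)=\eta e-T_j(o)$ satisfies $\|z\|\le t$ and $\varphi_{b_j}(w)\le\eta$. Hence $t\le2\eta$, and $\varphi_a(w)\le4\eta$ whenever $\|a\|\le1$. With $v_p=x_p-o$ we have
$$L_jv_p=T_j(x_p)-T_j(o)\preceq s_p+w,$$
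which gives (9).

**PROOF OF THEOREM 5:** For distinct $p,p'\in\Pi$ we have $\|p+p'\|\le2\cos r$, so
$$s_p+s_{p'}\succeq0.\tag{10}$$
If a point $\sum u_ps_p$ of $Q$ has two positive coefficients, we may subtract the smaller from both. By (10), this can only lower the point. Hence $E(Q)$ lies in the union of the segments $[0,s_p]$.

Suppose $n=\nu(Q)\le D-1$. Apply Lemma 5 with $4\eta<\cos(r/2)-\cos r$, and define affine maps $\sigma_j:R^D\to R^n\subset R^{D-1}$ by
$$\sigma_j(a)\cdot v=\varphi_a(L_jv)\qquad(v\in R^n).$$
Then $\sigma_j(b_j)=0$. For $p\in\Pi$ and $a\in\Gamma_p$, (9) gives
$$\sigma_j(a)\cdot v_p\le\cos r-\cos(r/2)+4\eta<0\qquad(j=0,1,2).$$
So $0$ is not in the convex hull of the three vectors $\sigma_j(a)$, contrary to Lemma 4. Thus $\nu(Q)\ge D=m-1$, and (1) gives equality. Q.E.D.

**NOTE:** Some finite cones behave in the same way. Let $C'\subset C$ be generated by the vectors $-(s_p+s_{p'})$, $p\ne p'$, together with $m$ independent vectors of $C$. Then (10) holds for $C'$, and any representation of $Q$ for $C'$ is also one for $C$. Hence $N(C',1)=m-1$. For $m\ge4$, the value $\lceil m/2\rceil$ found for the orthant therefore does not extend to all finite cones.

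We have not determined $N(C,d)$ for the orthant when $d\ge2$ and $m\ge2d+2$. It lies between $\lceil dm/(d+1)\rceil$ and $m-1$. The first undecided case is that of six convex functions with a two-dimensional efficient set, where the answer is four or five.
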